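# A Short Dual Proof of the Discrete Approximation Bound in Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Yuan and Zhang bounded the Hausdorff distance, under the Wasserstein metric, between an ambiguity set defined by equality and inequality moment conditions and its restriction to a finite grid. Their theorem assumes a compact support set, Lipschitz moment functions and, tacitly, a nonempty discretized set. It requires no Slater condition. We give a short proof under the same assumptions, with the second term of the constant halved. The proof cites only linear programming duality and the finite dimensional bilinear minimax theorem. It needs no Hoffman error bound, Voronoi projection or transport plan. We also show that the original bound exceeds the diameter of the support set whenever that set is connected and some moment function is nonconstant on the grid. Under a Slater type condition, our argument gives a constant that is uniform over sufficiently fine feasible grids.

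**AMS subject classifications:** 90C15, 90C46, 90C47

**Key words:** Distributionally robust optimization, discrete approximation, moment conditions, Wasserstein metric, linear programming duality.

## 1. Introduction

A decision maker who faces random data seldom knows their distribution, but can often estimate some of their moments. Distributionally robust optimization (DRO) collects the distributions consistent with this information in an ambiguity set and guards against the worst of them; see Scarf [11] and Delage and Ye [2]. A general way to solve the resulting problem is to keep only the distributions supported on a finite grid, as in Pflug and Wozabal [9] and Xu *et al.* [15]. One then needs to know how far the discretized ambiguity set is from the original one.

Liu *et al.* [5] answer this question in the Wasserstein metric under the Slater condition, and Chen *et al.* [1] admit equality constraints under a Slater type condition. Liu, Yuan and Zhang [6, Theorem 3.2] give a bound for equality and inequality constraints without any such condition. Their proof, the only one of this theorem known to us, constructs an approximating measure in three stages:

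- Move a feasible measure to the grid by Voronoi projection [8].
- Repair the violated moment conditions by Hoffman's error bound [3], with the explicit constant of Li [4].
- Convert the $1$-norm of the repair into a Wasserstein distance by the Kantorovich–Rubinstein theorem.

The second stage carries the difficulty, and it is quoted from the literature.

In this paper we work with test functions instead of measures. The contributions are as follows.

- For a compact support set, Lipschitz moment functions and a nonempty discretized set, we prove [6, Theorem 3.2] with a smaller constant and without any of the three stages; see Theorem 3.1. Linear programming duality bounds a test function on the grid by an affine combination of the moment functions. Lipschitz continuity extends this inequality off the grid, and we integrate it.
- We examine the constant. If the support set is connected and some moment function is nonconstant on the grid, the bound of [6] exceeds the diameter; see Proposition 3.1. If a Slater type condition is added to the assumptions of Theorem 3.1 and the grid is fine enough, our proof gives a uniform constant; see Theorem 3.2.

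The ingredients are classical. Estimating how much a solution of a discretized problem violates the constraints between grid points is standard in semi-infinite programming [13, 14]. The discretized dual of a moment problem is studied in [15], and Meza [7, Appendix C.3] uses a similar estimate for a transport dual. Basic dual solutions also underlie the known formulas for Hoffman constants [4], which explains why the same constant appears here. What we add is the observation that these facts give the theorem of [6] directly, with no error bound as an intermediate step.

Throughout, $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the Euclidean, sum and maximum norms. The support set $\Xi\subset\mathbb R^k$ has diameter $D$, and $\mathscr P(\Xi)$ is the set of Borel probability measures on it. The point mass at $\xi$ is $\delta_\xi$, the $i$-th unit vector is $e_i$, and $\mathbf 1$ is the vector of ones.

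## 2. Metrics of probability measures and duality

We use the same definition of the metric as [6].

**Definition 2.1.** Let $\Xi$ be compact, and let $\mathscr G$ be the set of real functions on $\Xi$ with Lipschitz modulus at most $1$. The Wasserstein metric on $\mathscr P(\Xi)$ is

$$\mathsf{dl}_{\rm W}(P,Q):=\sup_{g\in\mathscr G}\big(\mathbb E_P[g]-\mathbb E_Q[g]\big).$$

No absolute value is needed, because $\mathscr G=-\mathscr G$. We write $\mathsf{dl}_{\rm W}(P,\mathcal Q):=\inf_{Q\in\mathcal Q}\mathsf{dl}_{\rm W}(P,Q)$, and $\mathbb H_{\rm W}$ for the associated Hausdorff distance.

Consider a linear system

$$\mathcal F:=\{x\in\mathbb R^N: Ax\le b,\ Cx=d\}.$$

A multiplier $(u,v)$ has one entry for each row of $A$ and $C$. It is called *basic* if the rows at which it is nonzero are linearly independent. The constant in [6, (3.9)] is

$$\kappa:=\sup\big\{\|(u,v)\|_\infty:\ (u,v)\text{ is basic},\ \|A^Tu+C^Tv\|_\infty=1\big\}.\tag{2.1}$$

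It is finite, since there are finitely many sets of rows. By scaling, the definition says that

$$\|(u,v)\|_\infty\le\kappa\,\|A^Tu+C^Tv\|_\infty\quad\text{for every basic }(u,v).\tag{2.2}$$

Our proofs cite only the following two theorems.

**Linear programming duality** [12, Chapter 7]. If $\mathcal F$ is nonempty and bounded, then for each $c\in\mathbb R^N$ there is $(u,v)$ such that

$$u\ge0,\qquad A^Tu+C^Tv=c,\qquad b^Tu+d^Tv=\max_{x\in\mathcal F}c^Tx.\tag{2.3}$$

**Minimax theorem** [10, Corollary 37.3.2]. If $X,Z\subset\mathbb R^N$ are nonempty and convex and $X$ is compact, then

$$\inf_{x\in X}\sup_{z\in Z}x^Tz=\sup_{z\in Z}\inf_{x\in X}x^Tz.\tag{2.4}$$

The reference takes $Z$ closed, but replacing $Z$ by its closure changes neither side.

The next lemma is also a textbook fact. We include its proof for completeness.

**Lemma 2.1.** *A solution of* (2.3) *with the fewest nonzero entries is basic.*

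*Proof.* Let $x^*$ attain the maximum in (2.3). Then $u^T(b-Ax^*)=0$, so every row used by $(u,v)$ is active at $x^*$. If these rows were dependent, some $(u',v')\ne0$ supported on them would satisfy $A^Tu'+C^Tv'=0$, and hence $b^Tu'+d^Tv'=(A^Tu'+C^Tv')^Tx^*=0$. Take $t$ of least absolute value such that $(u,v)+t(u',v')$ has an additional zero entry. No entry has changed sign, so this pair solves (2.3), contradicting minimality. □

## 3. Stability of the ambiguity sets

### 3.1. Moment type ambiguity set

Let $\psi=(\psi_1,\dots,\psi_q):\Xi\to\mathbb R^q$, $\mu\in\mathbb R^q$ and $0\le p\le q$. The ambiguity set is

$$\mathcal P:=\big\{P\in\mathscr P(\Xi):\ \mathbb E_P[\psi_j]=\mu_j\ (j\le p),\quad \mathbb E_P[\psi_j]\le\mu_j\ (j>p)\big\}.\tag{3.1}$$

For a grid $\Xi^N=\{\xi^1,\dots,\xi^N\}\subset\Xi$, put

$$\mathcal P_N:=\mathcal P\cap\mathscr P(\Xi^N),\qquad \beta_N:=\max_{\xi\in\Xi}\min_{1\le i\le N}\|\xi-\xi^i\|.$$

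We identify $Q=\sum_i x_i\delta_{\xi^i}$ with $x\in\mathbb R^N$. Then $\mathcal P_N$ is the polytope defined by

$$-x\le0,\qquad \mathbf 1^Tx=1,\qquad \sum_i\psi_j(\xi^i)x_i=\mu_j\ (j\le p),\qquad \sum_i\psi_j(\xi^i)x_i\le\mu_j\ (j>p).\tag{3.2}$$

Let $\kappa_N$ be the constant (2.1) of this system. The theorem of Liu, Yuan and Zhang [6, Theorem 3.2] states that, for compact $\Xi$ and $\psi$ with Lipschitz modulus $L$,

$$\mathbb H_{\rm W}(\mathcal P_N,\mathcal P)\le(1+\kappa_NqLD)\,\beta_N.\tag{3.3}$$

It follows from our main theorem.

**Theorem 3.1.** *Suppose that (a) $\Xi$ is compact, (b) each $\psi_j$ is Lipschitz continuous on $\Xi$ with modulus $L$, and (c) $\mathcal P_N$ is nonempty. Then*

$$\mathbb H_{\rm W}(\mathcal P_N,\mathcal P)\le\Big(1+\tfrac12\kappa_NqLD\Big)\beta_N.\tag{3.4}$$

*Proof.* Since $\mathcal P_N\subset\mathcal P$, it suffices to bound $\mathsf{dl}_{\rm W}(P,\mathcal P_N)$ for $P\in\mathcal P$. Apply (2.4) to $X=\mathcal P_N$ and the convex set $Z=\{(\mathbb E_P[g]-g(\xi^i))_{i=1}^N:g\in\mathscr G\}$. This gives

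$$\mathsf{dl}_{\rm W}(P,\mathcal P_N)=\sup_{g\in\mathscr G}\Big(\mathbb E_P[g]-\max_{Q\in\mathcal P_N}\mathbb E_Q[g]\Big).\tag{3.5}$$

Fix $g\in\mathscr G$. After adding a constant, we may assume that $|g|\le D/2$. Take a basic solution of (2.3) for the system (3.2) and $c_i=g(\xi^i)$. Write $s\ge0$, $\lambda_0$ and $\lambda\in\mathbb R^q$ for its entries at the nonnegativity, normalization and moment rows. Then $\lambda_j\ge0$ for $j>p$, and

$$g(\xi^i)=\lambda_0+\lambda^T\psi(\xi^i)-s_i\quad(i=1,\dots,N),\qquad \max_{Q\in\mathcal P_N}\mathbb E_Q[g]=\lambda_0+\lambda^T\mu.\tag{3.6}$$

The function $g-\lambda^T\psi$ is at most $\lambda_0$ on the grid and has Lipschitz modulus $1+L\|\lambda\|_1$. Therefore

$$g(\xi)\le\lambda_0+\lambda^T\psi(\xi)+(1+L\|\lambda\|_1)\beta_N\qquad\text{for all }\xi\in\Xi.$$

Integrating against $P$ and using $\lambda^T\mathbb E_P[\psi]\le\lambda^T\mu$, we obtain

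$$\mathbb E_P[g]-\max_{Q\in\mathcal P_N}\mathbb E_Q[g]\le(1+L\|\lambda\|_1)\beta_N.\tag{3.7}$$

By (2.2), $\|\lambda\|_1\le q\kappa_N\|c\|_\infty\le q\kappa_ND/2$. Now (3.5) and (3.7) give (3.4). □

**Remark 3.1.** Condition (c) is not stated in [6], but it is used there when a measure is projected onto $\mathcal P_N$. It cannot be dropped: if $\mathcal P_N$ is empty and $\mathcal P$ is not, the left side of (3.3) is infinite. Condition (b) holds whenever the equality and inequality blocks of $\psi$ have modulus $L$ in any of our three norms. Finally, the proof uses (2.2) only for $u\ge0$, so (3.4) also holds for the possibly smaller constant obtained by adding this restriction to (2.1).

### 3.2. Size of the constant

The proof of (3.3) is complete, and nothing below is needed for it. We now examine what the bound says. The first example shows that the factor $1/2$ in (3.4) cannot be lowered in general.

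**Example 3.1.** Let $0<\epsilon\le1$, $\Xi=\{0,1,1+\epsilon\}$, $\Xi^N=\{0,1\}$, $p=q=1$ and $\mu=0$. Put $\psi(0)=\psi(1+\epsilon)=0$ and $\psi(1)=\epsilon$. Then $L=1$, $\beta_N=\epsilon$ and $\mathcal P_N=\{\delta_0\}$. Since $\delta_{1+\epsilon}\in\mathcal P$, the Hausdorff distance is $D=1+\epsilon$.

The rows of (3.2) are $(-1,0)$, $(0,-1)$, $(1,1)$ and $(0,\epsilon)$. Checking the independent pairs gives $\kappa_N=2/\epsilon$, attained by the last two rows. The right side of (3.4) is thus $1+2\epsilon$, and the ratio of the two sides tends to $1$ as $\epsilon\to0$.

The second example shows that $\kappa_N$ must be computed from all the rows of (3.2).

**Example 3.2.** Let $\Xi=[0,1]$, $p=q=1$, $\psi(\xi)=\xi(1-\xi)$ and $\mu=0$. For even $N$, take $\Xi^N=\{0,1/N,\dots,(N-1)/N\}$. Then $\mathcal P_N=\{\delta_0\}$ and $\delta_1\in\mathcal P$, so

$$\mathbb H_{\rm W}(\mathcal P_N,\mathcal P)=1,\qquad\beta_N=1/N.$$

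Hence conditions (a)–(c) imply no bound $K\beta_N$ with $K$ independent of $N$.

Suppose the nonnegativity rows were omitted, as in the computation in [6, Example 3.1]. The inequalities $|\lambda_0+\lambda_1\psi(\xi)|\le1$ at $\xi=0$ and $\xi=1/2$ would bound the constant by $8$, and (3.3) would fail for $N\ge10$.

With all rows present, (3.4) forces $\kappa_N\ge2(N-1)$. So $\kappa_N$ is unbounded along the nested grids $N=2^m$, contrary to the monotonicity asserted after [6, Remark 3.1].

**Remark 3.2.** That monotonicity is not part of [6, Theorem 3.2], but it is used to derive the linear error bound in [6, Theorem 3.3]. The latter fails as stated. For the constraint $\mathbb E_P[\xi^2]=0$ on $[0,1]$, the measure $\delta_t$ has distance $t$ from $\mathcal P=\{\delta_0\}$ and residual $t^2$.

The growth of $\kappa_N$ in Example 3.2 is a general feature of connected support sets.

**Proposition 3.1.** *Suppose that conditions (a) and (b) hold, $\Xi$ is connected, and some $\psi_j$ is nonconstant on $\Xi^N$. Then $\kappa_NL\beta_N\ge1$.*

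*Proof.* Let $m<m+\eta$ be the two smallest values of $\psi_j$ on the grid. Split the grid into the points where $\psi_j=m$ and the others. The closed $\beta_N$-neighborhoods of the two parts cover the connected set $\Xi$, so they meet. Hence two points from different parts lie within distance $2\beta_N$, which gives $\eta\le2L\beta_N$.

Put $\ell_i:=-1+2(\psi_j(\xi^i)-m)/\eta$ and $s_i:=\max\{\ell_i-1,0\}$. The vector $\ell-s$ has entries $\pm1$. It is a combination of $\mathbf 1$, the row of $\psi_j$ with coefficient $2/\eta$, and the rows $-e_i$ with $s_i>0$.

These rows are independent. Indeed, take two coordinates where $\psi_j$ equals $m$ and $m+\eta$. On them the first two rows are independent, and the remaining rows, which are distinct negated unit vectors, vanish. By (2.1), $\kappa_N\ge2/\eta\ge1/(L\beta_N)$. □

In this situation the right side of (3.3) is at least $\beta_N+qD$, so (3.3) already follows from the trivial estimate $\mathbb H_{\rm W}\le D$. Neither (3.3) nor (3.4) then yields convergence as $\beta_N\to0$.

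The estimate (3.7) is more informative, because it involves only an optimal multiplier. The classical bound on multipliers under a Slater type condition turns it into a uniform result. Results of this kind are known from [5, Theorem 12] and [1], and we record how the present proof gives one.

**Theorem 3.2.** *Suppose that conditions (a)–(c) hold. Suppose also that there is $\rho>L\beta_N$ such that the set* (3.1) *remains nonempty when $\mu$ is replaced by $\mu+r$, for every $r$ with $\|r\|_\infty\le\rho$. Then*

$$\mathbb H_{\rm W}(\mathcal P_N,\mathcal P)\le\Big(1+\frac{LD}{\rho-L\beta_N}\Big)\beta_N.\tag{3.8}$$

*Proof.* Take $g$, $\lambda_0$ and $\lambda$ as in the proof of Theorem 3.1. By (3.6), $\lambda_0+\lambda^T\psi\ge-D/2$ on the grid, and $\lambda_0+\lambda^T\mu\le D/2$. Let $P_r$ be feasible for $\mu+r$, where $r_j=-\rho\operatorname{sign}\lambda_j$. Then

$$-\frac D2-L\|\lambda\|_1\beta_N\ \le\ \mathbb E_{P_r}[\lambda_0+\lambda^T\psi]\ \le\ \lambda_0+\lambda^T(\mu+r)\ \le\ \frac D2-\rho\|\lambda\|_1.$$

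Thus $\|\lambda\|_1\le D/(\rho-L\beta_N)$, and (3.8) follows from (3.5) and (3.7). □

In particular, the coefficient in (3.8) is at most $1+2LD/\rho$ on every feasible grid with $L\beta_N\le\rho/2$.

## 4. Quantitative stability analysis for DRO problems

Let $Y$ be a nonempty set of decisions and let $f:Y\times\Xi\to\mathbb R$ be bounded. Consider the optimal values

$$\theta:=\inf_{y\in Y}\sup_{P\in\mathcal P}\mathbb E_P[f(y,\xi)],\qquad \theta_N:=\inf_{y\in Y}\max_{Q\in\mathcal P_N}\mathbb E_Q[f(y,\xi)].$$

Their usual comparison, as in [5, 6], follows from (3.7) without the minimax step.

**Corollary 4.1.** *Suppose that $f(y,\cdot)$ is Lipschitz continuous with modulus $L_f>0$ for every $y\in Y$. Under the conditions of Theorem 3.1 or Theorem 3.2, let $K$ be the coefficient of $\beta_N$ in* (3.4) *or* (3.8)*, respectively. Then*

$$0\le\theta-\theta_N\le L_fK\beta_N.$$

*Proof.* The first inequality holds because $\mathcal P_N\subset\mathcal P$. For the second, apply (3.7), with the corresponding bound on $\|\lambda\|_1$, to $g=f(y,\cdot)/L_f$. Then take the supremum over $P\in\mathcal P$ and the infimum over $y\in Y$. □
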